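\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\calA{\mathcal{A}}
\def\calM{\mathcal{M}}
\def\calP{\mathcal{P}}
\def\calW{\mathcal{W}}
\def\bmu{\boldsymbol{\mu}}
\def\bnu{\boldsymbol{\nu}}
\def\bet{\boldsymbol{\eta}}
\def\bbeta{\boldsymbol{\beta}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The Feasibility Radius of Distributionally Robust\\ Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributionally robust martingale optimal transport optimizes over martingales whose $d$ marginals are within total Wasserstein distance $\varepsilon$ of given laws on the line. We determine the smallest $\varepsilon$ for which such a martingale exists. For martingales with mean $m$ it equals $\sum_k|\lambda_k-m|$, where $\lambda$ is the Robinson--Schensted--Knuth shape of the integrated quantile functions. This identifies the optimal arbitrage, which uses at most $d^2/4$ straddle spreads with interlacing strikes. It also solves the multiple stopping problem with known marginals and worst-case dependence: the $j$-th exercise right is worth $\lambda_j$. With $n$ independent samples per date, the radius has worst-case order $d/\sqrt n$, and we find its limit law. With stratified samples of regular marginals the order drops to $(d/n)^{3/2}$, and in the worst case $\lambda$ fluctuates like the spectrum of the Gaussian unitary ensemble.
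\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT) bounds the price of a path-dependent claim over all martingales with prescribed marginals \cite{BHP}. Such a martingale exists exactly when the marginals increase in convex order \cite{Strassen}, and marginals built from samples or noisy quotes rarely do. Zhou, Blanchet and Glynn \cite{ZBG} therefore let the marginals move within a total Wasserstein budget $\varepsilon$. They call the resulting problem $\varepsilon$-distributionally robust martingale optimal transport ($\varepsilon$-DRMOT).

The budget must be large enough to reach some martingale. The least such budget enters \cite[Proposition 1]{ZBG} as the left endpoint of the domain of the value function. For empirical marginals, \cite[Lemma 1]{ZBG} bounds it by the distance back to the true marginals. We ask for its exact value.

The answer resembles a fact about matrices. A sequence of $d$ laws turns out to have $d$ ``eigenvalues''. Its distance to the martingales with mean $m$ is computed from them in the same way as the trace-norm distance from a Hermitian matrix to $m$ times the identity.

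\subsection{The feasibility radius and the spectrum}

Let $\calP_1$ be the set of laws on $\RR$ with finite mean, and let $\calW$ be the Wasserstein distance of order one. For $\nu\in\calP_1$, write $F_\nu$ for the distribution function, $q_\nu$ for the quantile function, and $L_\nu(u)=\int_0^uq_\nu$. We use two classical facts (see \cite[Section 3.A]{SS} for the second):
\begin{equation}\label{eq.classical}
\calW(\nu,\eta)=\|q_\nu-q_\eta\|_1=\|F_\nu-F_\eta\|_1,
\qquad
\nu\preceq_c\eta\iff L_\nu\ge L_\eta\ \text{ and }\ L_\nu(1)=L_\eta(1).
\end{equation}
Here $\preceq_c$ is the convex order. A sequence $\bet$ with $\eta_1\preceq_c\dots\preceq_c\eta_d$ is called a \emph{peacock}.

Given $\bnu\in\calP_1^d$, let $\Pi(\bnu)$ be the set of laws on $\RR^d$ with marginals $\nu_1,\dots,\nu_d$. The uncertainty set $\calM_{\bnu}(\varepsilon)$ of \cite{ZBG} consists of the martingale laws $\pi$ within distance $\varepsilon$ of $\Pi(\bnu)$, for the $l_1$ transport cost. Coupling each coordinate optimally shows that this distance is $\sum_k\calW(\pi_k,\nu_k)$. By Strassen's theorem, the \emph{feasibility radius} $R_{\bnu}=\inf\{\varepsilon:\calM_{\bnu}(\varepsilon)\ne\varnothing\}$ is therefore $\inf_mR_{\bnu}(m)$, where
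\[
R_{\bnu}(m)=\inf\Big\{\sum_{k=1}^d\calW(\nu_k,\eta_k):\ \bet\text{ is a peacock with mean }m\Big\}.
\]

\begin{definition}
A \emph{pattern} is a right-continuous map $a:[0,1)\to\{0,1\}^d$ such that $N_k=a_1+\dots+a_k$ is nondecreasing for each $k<d$ and $N_d$ is constant. Let $\calA_j$ be the set of patterns with $N_d=j$, and let $\calA=\bigcup_{j=0}^d\calA_j$. For a continuous path $Z:[0,1]\to\RR^d$ with $Z(0)=0$, set
\[
Z[a]=\sum_{k=1}^d\int_0^1a_k\,dZ_k,\qquad S_j(Z)=\max_{a\in\calA_j}Z[a],\qquad \lambda_j(Z)=S_j(Z)-S_{j-1}(Z).
\]
The \emph{spectrum} of $\bnu$ is $\lambda(\bnu)=\lambda(L)$, where $L=(L_{\nu_1},\dots,L_{\nu_d})$.
\end{definition}

A pattern in $\calA_j$ describes $j$ particles that occupy distinct dates and can only move to earlier dates as $u$ increases. When $Z=L$, a particle at date $k$ collects $q_{\nu_k}(u)\,du$. Maxima of this kind give the shape in the Robinson--Schensted--Knuth (RSK) correspondence, by Greene's theorem \cite{Greene}; see \cite{BBO} for continuous paths. If $\nu_k=\delta_{x_k}$ for all $k$, the spectrum is the decreasing rearrangement of $x_1,\dots,x_d$.

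\subsection{The question and the contributions}

We compute $R_{\bnu}$, explain what it measures, and determine its size when $\bnu$ is sampled.

A) We prove that $R_{\bnu}(m)=\sum_k|\lambda_k(\bnu)-m|$ for all $\bnu\in\calP_1^d$ and all $m$ (Theorem \ref{thm.formula}). For marginals with $n$ equally weighted atoms, the spectrum and a nearest peacock can be found in $O(nd^2\log(nd))$ operations (Corollary \ref{cor.algorithm}).

B) We find the best arbitrage with $1$-Lipschitz option positions (Theorem \ref{thm.arbitrage}). It consists of forwards and at most $\lfloor d^2/4\rfloor$ unit calendar spreads of straddles. Their strikes interlace, and this number of spreads can be necessary.

C) Using A) and B), we solve the game in which one player chooses a stopping rule with $j$ exercise rights and the other chooses a joint law in $\Pi(\bnu)$. Its value is $\lambda_1+\dots+\lambda_j$, and the strikes in B) are optimal exercise thresholds (Theorem \ref{thm.stopping}).

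D) We obtain limit laws and sharp feasibility thresholds for sampled marginals. The independent samples used in \cite{ZBG} need $n$ of order $d^2\varepsilon^{-2}$ (Theorem \ref{thm.iid}). For marginals with Lipschitz quantile functions, stratified samples need only $n$ of order $d\,\varepsilon^{-2/3}$. The sharp constant comes from the Gaussian unitary ensemble (GUE); see Theorem \ref{thm.gue} and Corollary \ref{cor.gue}.

All of these results concern a single asset and the distance of order one.

\subsection{Related literature}

For $d=2$, the radius is the distance to a Wasserstein projection in convex order. This case is well understood through the work of Gozlan, Roberto, Samson, Shu and Tetali \cite{GRSST} and of Alfonsi, Corbetta and Jourdain \cite{ACJ}. We borrow from \cite{ACJ} the use of convex hulls of integrated quantile functions. For more dates, \cite{ACJ} projects one marginal after another, which yields a peacock but does not minimize the total distance.

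The closest work on many dates is by Gerhold and G\"ul\"um \cite{GG}. They decide when a peacock lies within a common tolerance of every marginal in the $W_\infty$, stop-loss, L\'evy and Prokhorov distances. Their $W_\infty$ criterion gives only a sufficient condition for $\calW$. Arbitrage is removed numerically by linear programming on prices in \cite{CRW}, and by Wasserstein projection on path space in \cite{CDL}. A two-date entropic problem with a Wasserstein penalty is studied in \cite{CXZ}. We have not found a link between convex order and RSK in this literature.

For one exercise right, the least optimal stopping value compatible with given marginals was determined by M\"uller and R\"uschendorf \cite{MR}. Theorem \ref{thm.stopping} covers any number of rights and supplies one rule that attains the value under every joint law. Its upper bound is a martingale argument in the spirit of \cite{MH}. For independent rewards, interlacing thresholds go back to \cite{DLR}.

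Several of our tools are classical. Lemma \ref{lem.flow} is a weighted relative of Greene--Kleitman duality \cite{GK}, and we prove it by the network flow method of Fomin and Frank \cite{Fomin,Frank}. Brownian last passage values were introduced by Glynn and Whitt \cite{GW} and identified with GUE eigenvalues in \cite{Bar,GTW,OY}; we use the form given in \cite{BH}. Gaussian coupling for thin last passage problems appears in \cite{GW,BM,BS}. Our coupling is accurate only to leading order, but it handles all $d$ last passage values throughout the range $d=o(n)$.

\subsection{Organization}

Section \ref{sec.det} states the results in A) to C), and Section \ref{sec.random} states those in D). The proofs occupy Sections \ref{sec.proof1} to \ref{sec.proof5}. Each supporting lemma is proved at the end of the section that uses it.

\section{The Feasibility Radius: Deterministic Marginals}\label{sec.det}

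A pattern $a\in\calA_j$ is encoded by its \emph{switching points} $u_{k,i}=\mathrm{Leb}\{u:N_k(u)<i\}$, for $0\le k\le d$ and $1\le i\le j$, with $N_0=0$. Thus $N_k(u)\ge i$ if and only if $u\ge u_{k,i}$. The arrays that arise are exactly the interlacing ones:
\[
u_{0,i}=1,\qquad u_{d,i}=0,\qquad u_{k,i}\le u_{k-1,i}\le u_{k,i+1},
\]
where the last inequality is required for $i<j$. Summation by parts gives
\begin{equation}\label{eq.abel}
Z[a]=jZ_d(1)+\sum_{k=1}^{d-1}\sum_{i=1}^j\big[(Z_k-Z_{k+1})(1)-(Z_k-Z_{k+1})(u_{k,i})\big].
\end{equation}
Hence $\calA_j$ is compact and $a\mapsto Z[a]$ is continuous, so the maximum defining $S_j$ is attained. Note that $S_0=0$ and that $S_d(Z)=\sum_kZ_k(1)$ is linear. Whenever $\lambda(Z)$ is nonincreasing,
\begin{equation}\label{eq.Phi}
\sum_{k=1}^d|\lambda_k(Z)-m|=\Phi(Z,m):=\max_{0\le j\le d}\big\{2S_j(Z)-S_d(Z)-(2j-d)m\big\}.
\end{equation}
The function $\Phi$ is a maximum of linear functions of $(Z,m)$, so it is convex and subadditive.

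\subsection{The Spectral Formula}

\begin{theorem}\label{thm.formula}
Let $\bnu\in\calP_1^d$ have spectrum $\lambda$.
\begin{enumerate}
\item[\emph{(i)}] We have $\lambda_1\ge\dots\ge\lambda_d$. For every $m\in\RR$, the infimum defining $R_{\bnu}(m)$ is attained, and
\[
R_{\bnu}(m)=\sum_{k=1}^d|\lambda_k-m|.
\]
Consequently $R_{\bnu}=\sum_{k\le d/2}(\lambda_k-\lambda_{d+1-k})$.
\item[\emph{(ii)}] Let $\Omega_1\subseteq\dots\subseteq\Omega_d$ be compact intervals with $\nu_k(\Omega_k)=1$, and let $m\in\Omega_1$. Then $R_{\bnu}(m)$ is attained by a peacock with $\eta_k(\Omega_k)=1$ for every $k$.
\end{enumerate}
\end{theorem}

This settles feasibility for both formulations in \cite{ZBG}. The set of martingales on $\Omega_1\times\dots\times\Omega_d$ is reached within budget $\varepsilon$ if and only if $\varepsilon\ge\min_{m\in\Omega_1}\sum_k|\lambda_k-m|$. The set of centered martingales on $\RR^d$ is reached if and only if $\varepsilon\ge\sum_k|\lambda_k|$. In particular, $\bnu$ is a peacock exactly when its spectrum is constant.

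\begin{corollary}\label{cor.algorithm}
Suppose that each $\nu_k$ is the empirical law of $n$ points. The spectrum, and a nearest peacock with any prescribed mean, can be computed in $O(nd^2\log(nd))$ arithmetic operations.
\end{corollary}

Theorem \ref{thm.formula} and Corollary \ref{cor.algorithm} are proved in Section \ref{sec.proof1}.

\subsection{Duality and the Optimal Arbitrage}

For the rest of this section we work on a compact interval, which we normalize.

\begin{assumption}\label{as.compact}
Every marginal is supported in $[0,1]$.
\end{assumption}

Define a second path $T$, indexed by strike rather than by quantile level:
\[
T_k(x)=\int_0^x(1-F_{\nu_k}(y))\,dy=\int\min(x,y)\,\nu_k(dy).
\]
Call $\bbeta=(\beta_1,\dots,\beta_d)$ \emph{admissible} if each $\beta_k$ is $1$-Lipschitz on $[0,1]$ with $\beta_k(0)=0$, each partial sum $\phi_k=\beta_1+\dots+\beta_k$ is convex, and $\phi_d$ is linear. Along every price path,
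\begin{equation}\label{eq.hedge}
\sum_{k=1}^d\beta_k(x_k)=\phi_d(x_d)+\sum_{k<d}\big[\phi_k(x_k)-\phi_k(x_{k+1})\big]
\le\phi_d(x_d)-\sum_{k<d}\phi_k'(x_k)(x_{k+1}-x_k).
\end{equation}
So if the spot price is $m$, one can sell the options $\beta_k$ and super-hedge them at cost $\phi_d(m)$. The riskless profit is
\[
P(\bbeta)=\sum_{k=1}^d\int\beta_k\,d\nu_k-\phi_d(m).
\]
Each $a\in\calA_j$ gives an admissible portfolio $\bbeta^a$, with
\[
\beta_k^a(x)=\int_0^x(2a_k-1),\qquad \phi_k(x)=\sum_{i=1}^j\big(|x-u_{k,i}|-u_{k,i}\big)+(j-k)x.
\]

\begin{theorem}\label{thm.arbitrage}
Let Assumption \ref{as.compact} hold, and let $m\in[0,1]$.
\begin{enumerate}
\item[\emph{(i)}] We have $\lambda(T)=\lambda(\bnu)$.
\item[\emph{(ii)}] The maximum of $P$ over admissible portfolios is $R_{\bnu}(m)$. It is attained at $\bbeta^a$, where $a$ maximizes $T[a]$ over $\calA_j$ and $j=\#\{k:\lambda_k(\bnu)>m\}$.
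\item[\emph{(iii)}] For every pattern $a$ there is a $\bnu$ for which, with $m=1/2$, the only maximizer is $\bbeta^a$.
\end{enumerate}
\end{theorem}

By \eqref{eq.hedge}, each switching point $u_{k,i}\in(0,1)$ is the strike of one straddle spread between dates $k$ and $k+1$. Each of the $j$ particles moves at most $d-j$ times, so there are at most $j(d-j)\le\lfloor d^2/4\rfloor$ spreads. Some patterns have exactly this many distinct switching points in $(0,1)$, and by (iii) the bound is sharp.

\subsection{Distributionally Robust Multiple Stopping}

A \emph{rule with $j$ rights} is a sequence $e_1,\dots,e_d\in\{0,1\}$ with $\sum_ke_k=j$, where $e_k$ is a measurable function of $X_1,\dots,X_k$ and of an independent random seed. Its reward under the joint law $\pi$ is $J(e,\pi)=\EE_\pi\sum_ke_kX_k$. This models, for example, a swing option whose exercise values have known marginals and unknown dependence.

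\begin{theorem}\label{thm.stopping}
Let Assumption \ref{as.compact} hold, and let $1\le j\le d$. There are a rule $e^*$ with $j$ rights and a law $\pi^*\in\Pi(\bnu)$ such that, for every rule $e$ with $j$ rights and every $\pi\in\Pi(\bnu)$,
\[
J(e,\pi^*)\le\lambda_1(\bnu)+\dots+\lambda_j(\bnu)\le J(e^*,\pi).
\]
They can be chosen as follows.
\begin{enumerate}
\item[\emph{(i)}] Let $u_{k,i}$ be the switching points of a maximizer of $T[a]$ over $\calA_j$. If $i-1<j$ rights have been used before date $k$, then $e^*$ exercises at date $k$ exactly when $X_k\ge u_{k,i}$.
\item[\emph{(ii)}] Take a martingale whose marginals attain $R_{\bnu}(\lambda_j)$. Then $\pi^*$ is obtained by transporting its $k$-th coordinate optimally to $\nu_k$, with independent randomization for each $k$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm.arbitrage} and \ref{thm.stopping} are proved in Section \ref{sec.proof23}.

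\section{The Feasibility Radius: Sampled Marginals}\label{sec.random}

In this section $\bmu$ is a peacock with mean $m$, and $F_k$ and $q_k$ refer to $\mu_k$. The letter $C$ denotes universal constants.

\subsection{Independent Samples}

As in \cite{ZBG}, let $\widehat\mu_k$ be the empirical law of $n$ independent draws from $\mu_k$, independently over $k$. Let $T$ be the strike path of $\bmu$. Let $\calA_j(\bmu)$ be the set of $a\in\calA_j$ with $T_k(u_{k,i})=T_{k+1}(u_{k,i})$ for all $1\le k<d$ and all $i$. These patterns switch only at strikes where the true calendar spread is worthless. Finally, put $Y_k(x)=\int_0^xB^\circ_k(F_k(y))\,dy$, where the $B^\circ_k$ are independent Brownian bridges.

\begin{theorem}\label{thm.iid}
Let $\bmu$ satisfy Assumption \ref{as.compact}.
\begin{enumerate}
\item[\emph{(i)}] Define $\Lambda$ by $\Lambda_1+\dots+\Lambda_j=\max_{a\in\calA_j(\bmu)}Y[a]$. As $n\to\infty$,
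\[
\sqrt n\,\big(\lambda_k(\widehat\bmu)-m\big)_{k\le d}\Rightarrow\Lambda,\qquad
\sqrt n\,R_{\widehat\bmu}\Rightarrow\sum_{k\le d/2}(\Lambda_k-\Lambda_{d+1-k}).
\]
\item[\emph{(ii)}] Suppose that all marginals have the same fixed distribution function $F$. As $n,d\to\infty$ in any manner,
\[
\frac{\sqrt n}{d}\,R_{\widehat\bmu}\longrightarrow\kappa:=\sqrt{\frac2\pi}\int_0^1\sqrt{F(1-F)}\qquad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

Lemma 1 of \cite{ZBG} guarantees feasibility once $n$ is of order $d^2\varepsilon^{-2}\log(d/\delta)$. Part (ii) locates the transition for constant peacocks at $n\sim\kappa^2d^2\varepsilon^{-2}$. Its proof, in Section \ref{sec.proof4}, also shows that the true peacock is then asymptotically as close to the data as any other peacock.

\subsection{Stratified Samples}

Now let $\widetilde\mu_k$ be the empirical law of the points
\[
X_k^{(t)}=q_k\big((t-1+U_{k,t})/n\big),\qquad 1\le t\le n,
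\]
where the $U_{k,t}$ are independent and uniform on $(0,1)$. These are the marginals of a Latin hypercube sample.

\begin{assumption}\label{as.lip}
Every $q_k$ is $\ell$-Lipschitz.
\end{assumption}

This holds if each $\mu_k$ lives on an interval on which it has a density of at least $1/\ell$. By GUE we mean the law on $d\times d$ Hermitian matrices $\Gamma$ with density proportional to $\exp(-\operatorname{tr}\Gamma^2/2)$.

\begin{theorem}\label{thm.gue}
Let Assumption \ref{as.lip} hold.
\begin{enumerate}
\item[\emph{(i)}] For all $n$ and $d$, the expectation $\EE R_{\widetilde\bmu}(m)$ is largest when every $\mu_k$ is uniform on $[m-\ell/2,m+\ell/2]$, and it is at most $C\ell(d/n)^{3/2}$. With probability at least $1-\delta$,
\[
R_{\widetilde\bmu}\le R_{\widetilde\bmu}(m)\le C\ell\,n^{-3/2}\Big(d^{3/2}+\sqrt{d\log(1/\delta)}\Big).
\]
\item[\emph{(ii)}] Suppose that $q_1=\dots=q_d=q$ and $d\le n$. Let $v_n$ be the variance of the mean of $\widetilde\mu_1$. The sample can be coupled with GUE eigenvalues $\zeta_1\ge\dots\ge\zeta_d$ so that
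\begin{equation}\label{eq.coupling}
\EE\max_{j\le d}\Big|\sum_{k=1}^j\big(\lambda_k(\widetilde\bmu)-m-\sqrt{v_n}\,\zeta_k\big)\Big|\le C\ell\Big(\frac dn\Big)^{3/2+1/8}.
\end{equation}
Moreover, $n^3v_n\to\sigma^2:=\frac1{12}\int_0^1q'(u)^2\,du$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec.proof5}. Write $\|\cdot\|_*$ for the trace norm.

\begin{corollary}\label{cor.gue}
Suppose that all marginals have the same fixed Lipschitz quantile function. For fixed $d$ and $n\to\infty$,
\[
n^{3/2}\big(\lambda_k(\widetilde\bmu)-m\big)_{k\le d}\Rightarrow\sigma\zeta,\qquad
n^{3/2}R_{\widetilde\bmu}\Rightarrow\sigma\min_{x\in\RR}\|\Gamma-xI\|_*.
\]
If $d\to\infty$ and $n/d\to\infty$, then $(n/d)^{3/2}R_{\widetilde\bmu}\to8\sigma/(3\pi)$ in $L^1$. In the same regime, the supremum over all peacocks satisfying Assumption \ref{as.lip} obeys
\[
\sup_{\bmu}\EE R_{\widetilde\bmu}=\Big(\frac{4}{3\sqrt3\,\pi}+o(1)\Big)\,\ell\,\Big(\frac dn\Big)^{3/2}.
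\]
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor.gue}]
By Theorem \ref{thm.formula} and \eqref{eq.Phi}, the difference between $R_{\widetilde\bmu}(m+x)$ and $\sum_k|\sqrt{v_n}\zeta_k-x|$ is at most three times the maximum in \eqref{eq.coupling}, for every $x$. This and \eqref{eq.coupling} give the limits for fixed $d$.

By Wigner's theorem and the identity $\EE\sum_k\zeta_k^2=d^2$, the expected $\calW$ distance between the empirical law of $\zeta/\sqrt d$ and the semicircle law on $[-2,2]$ tends to zero. That law has median $0$ and first absolute moment $8/(3\pi)$. Hence both $(n/d)^{3/2}R_{\widetilde\bmu}$ and $(n/d)^{3/2}R_{\widetilde\bmu}(m)$ converge in $L^1$ to $8\sigma/(3\pi)$. The last claim follows from Theorem \ref{thm.gue}(i), because the uniform law has $\sigma=\ell/\sqrt{12}$.
\end{proof}

Thus $n\ge C(\ell/\varepsilon)^{2/3}(d+\log(1/\delta))$ stratified samples make $\varepsilon$-DRMOT feasible with probability $1-\delta$, and the exponents of $d$ and $\varepsilon$ are sharp. The triangle inequality cannot detect this. For uniform marginals, $\sum_k\calW(\widetilde\mu_k,\mu_k)$ has order $d/n$, so the nearest peacock is closer to the data than the true one by a factor of order $\sqrt{n/d}$.

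\section{Proof of Theorem \ref{thm.formula}}\label{sec.proof1}

We first drop the requirement that quantile functions be monotone, which leaves a network flow problem. The second lemma restores monotonicity at no cost.

\begin{lemma}\label{lem.flow}
Let $Z$ be linear on each cell $[(t-1)/n,t/n]$, and let $w_{k,t}$ be the increment of $Z_k$ on that cell. Then $\lambda(Z)$ is nonincreasing, and
\[
\sum_{k=1}^d|\lambda_k(Z)-m|=\min_H\sum_{k=1}^d\sum_{t=1}^n\big|w_{k,t}-(H_{k,t}-H_{k,t-1})\big|.
\]
The minimum is over arrays with $H_{k,0}=0$, $H_{k,n}=m$ and $H_{1,t}\ge\dots\ge H_{d,t}$.
\end{lemma}

For laws $\eta$ and $\theta$ with the same mean, let $\eta\wedge\theta$ be the law whose integrated quantile function is $\max(L_\eta,L_\theta)$.

\begin{lemma}\label{lem.contract}
Let $\nu\in\calP_1$.
\begin{enumerate}
\item[\emph{(a)}] If $H$ is continuous and piecewise linear on $[0,1]$, and $G$ is its greatest convex minorant, then $\|G'-q_\nu\|_1\le\|H'-q_\nu\|_1$.
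\item[\emph{(b)}] Let $\eta,\theta\in\calP_1$ have the same mean. Suppose that $q_\theta\le q_\nu$ on $(0,u_*)$ and $q_\theta\ge q_\nu$ on $(u_*,1)$ for some $u_*\in[0,1]$. Then $\calW(\nu,\eta\wedge\theta)\le\calW(\nu,\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.formula}]
\emph{Step 1: empirical laws.} Suppose that each $\nu_k$ is the empirical law of $n$ points, so that Lemma \ref{lem.flow} applies to $Z=L$. If $\bet$ is a peacock with mean $m$, then $H_{k,t}=L_{\eta_k}(t/n)$ is a feasible array by \eqref{eq.classical}. Its cost is at most $\sum_k\calW(\nu_k,\eta_k)$. Hence $R_{\bnu}(m)\ge\sum_k|\lambda_k-m|$.

Conversely, interpolate an optimal array linearly to obtain functions $H_1\ge\dots\ge H_d$ on $[0,1]$. Their greatest convex minorants satisfy $G_1\ge\dots\ge G_d$, $G_k(0)=0$ and $G_k(1)=m$. They are therefore the integrated quantile functions of a peacock $\bet$ with mean $m$. Lemma \ref{lem.contract}(a) gives
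\[
\sum_k\calW(\nu_k,\eta_k)\le\sum_k\|H_k'-q_{\nu_k}\|_1=\sum_k|\lambda_k-m|.
\]

\emph{Step 2: general laws.} Both $R_{\bnu}(m)$ and $S_j(L)$ are $1$-Lipschitz in $\bnu$ for the metric $\sum_k\calW$. The sequences treated in Step 1 are dense, so the formula and the ordering of $\lambda$ extend to $\calP_1^d$. Taking $m$ to be a median of $\lambda$ gives the value of $R_{\bnu}$.

\emph{Step 3: attainment.} Let $q_\theta$ equal $\min_kq_{\nu_k}-c_1$ on $(0,1/2)$ and $\max_kq_{\nu_k}+c_2$ on $(1/2,1)$, with $c_1,c_2\ge0$ chosen so that $\theta$ has mean $m$. Replacing each $\eta_k$ by $\eta_k\wedge\theta$ preserves the peacock property. By Lemma \ref{lem.contract}(b), it does not increase the cost. The set $\{\eta:\eta\preceq_c\theta\}$ is closed and uniformly integrable, hence compact for $\calW$. The convex order is closed, so the infimum is attained.

\emph{Step 4: supports.} Let $\theta_k$ be the law with mean $m$ carried by the endpoints of $\Omega_k$. The intervals are nested, so $\theta_1\preceq_c\dots\preceq_c\theta_d$. If $\bet$ is optimal, then $(\eta_k\wedge\theta_k)_k$ is a peacock, and it is optimal by Lemma \ref{lem.contract}(b). Its $k$-th law is dominated by $\theta_k$ in convex order, so it is supported in $\Omega_k$.
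\end{proof}

\subsection{Technical Results Used for Theorem \ref{thm.formula}}

\begin{proof}[Proof of Lemma \ref{lem.flow}]
Take nodes $(k,t)$ for $1\le k\le d$ and $0\le t\le n$. Merge those with $t=0$ into a source and those with $t=n$ into a sink. Give each arc $(k,t-1)\to(k,t)$ capacity $1$ and reward $w_{k,t}$. For $0<t<n$, add arcs $(k+1,t)\to(k,t)$ with infinite capacity and reward $0$.

Let $x_{k,t}$ be the flow on $(k,t-1)\to(k,t)$. Conservation forces the flow on $(k+1,t)\to(k,t)$ to equal $\sum_{i\le k}(x_{i,t+1}-x_{i,t})$. So a flow of value $j$ is an array $x\in[0,1]^{d\times n}$ with column sums $j$ and with each $\sum_{i\le k}x_{i,t}$ nondecreasing in $t$.

The cell averages of any $a\in\calA_j$ form such a flow, with reward $Z[a]$. Conversely, an integer flow is a pattern that is constant on cells. By the integrality theorem for network flows, $S_j(Z)$ is the largest reward of a flow of value $j$. Averaging flows shows that $S_j$ is concave in $j$, so $\lambda(Z)$ is nonincreasing. Applying integrality again, now with the value left free, gives
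\[
\max_x\{\text{reward}(x)-m\cdot\text{value}(x)\}=\max_j\{S_j-jm\}=\sum_k(\lambda_k-m)^+.
\]

Take the dual of this linear program, with a multiplier $H$ for conservation at each node and $H=0$ at the source. The free value forces $H=m$ at the sink. The arcs of infinite capacity force $H_{k,t}\ge H_{k+1,t}$. Writing $r_{k,t}=w_{k,t}-(H_{k,t}-H_{k,t-1})$, we get
\[
\min_H\sum_{k,t}r_{k,t}^+=\sum_k(\lambda_k-m)^+.
\]
Every feasible $H$ has $\sum_{k,t}r_{k,t}=S_d-dm=\sum_k(\lambda_k-m)$. The identity $|r|=2r^+-r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.contract}]
In (b), put $H=L_\eta$ and $G=\max(L_\eta,L_\theta)$. In both parts, $G=H$ at $0$ and $1$, and $G'=H'$ almost everywhere on $\{G=H\}$. Let $(u_0,u_1)$ be a component of $\{G\ne H\}$, and let $s$ be the sign of $H-G$ on it.

There is a $v\in[u_0,u_1]$ such that $s(G'-q_\nu)$ is nonnegative on $(u_0,v)$ and nonpositive on $(v,u_1)$, almost everywhere. In (a) this holds because $s=1$ and $G'$ is constant on the component. In (b) it holds because $s=-1$ and $G'=q_\theta$ there. Since $G=H$ at $u_0$ and $u_1$,
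\[
\int_{u_0}^{u_1}|G'-q_\nu|=s\int_{u_0}^v(H'-q_\nu)-s\int_v^{u_1}(H'-q_\nu)-2|H(v)-G(v)|\le\int_{u_0}^{u_1}|H'-q_\nu|.
\]
Summing over the components proves both claims.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.algorithm}]
Sort the atoms and form the network above, which is acyclic and has $O(nd)$ arcs. The successive shortest path algorithm \cite[Chapter 9]{AMO} finds optimal flows of values $1,\dots,d$, together with optimal node potentials, using $d$ runs of Dijkstra's algorithm. This gives $S_1,\dots,S_d$ in the stated time.

For a given $m$, add an arc from source to sink with infinite capacity and reward $m$, and send $d+1$ units. The new arc must carry flow, so the optimal potentials of the sink and the source differ by $m$. The potentials are thus an optimal array in Lemma \ref{lem.flow}. Their convex minorants take $O(nd)$ further operations and give a nearest peacock, as in Step 1.
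\end{proof}

\section{Proofs of Theorems \ref{thm.arbitrage} and \ref{thm.stopping}}\label{sec.proof23}

\begin{proof}[Proof of Theorem \ref{thm.arbitrage}]
(i) For a law $\nu$ on $[0,1]$, let $\nu^*$ be the law whose quantile function equals $F_\nu$ almost everywhere on $(0,1)$. By \eqref{eq.classical}, this map is an isometric bijection of the laws on $[0,1]$. It sends mean $m$ to mean $1-m$. It reverses the convex order, because $\nu\preceq_c\eta$ is equivalent to $\int_0^xF_\nu\le\int_0^xF_\eta$ for all $x$, with equality at $x=1$.

Put $\bnu^\dagger=(\nu_d^*,\dots,\nu_1^*)$. The map $\bet\mapsto\bet^\dagger$ is a bijection between peacocks on $[0,1]$ with mean $m$ and those with mean $1-m$. Theorem \ref{thm.formula}(ii) then gives $R_{\bnu}(m)=R_{\bnu^\dagger}(1-m)$ for all $m\in[0,1]$.

Let $L^\dagger$ be the integrated quantile path of $\bnu^\dagger$. The formula $a_k^\dagger=1-a_{d+1-k}$ defines a bijection from $\calA_j$ to $\calA_{d-j}$, and
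\[
L^\dagger[a^\dagger]=\sum_k\int_0^1(1-a_k)F_{\nu_k}=d-j-S_d(T)+T[a].
\]
Maximizing and taking differences in $j$ yields $\lambda_j(T)=1-\lambda_{d+1-j}(\bnu^\dagger)$. So $\lambda(T)$ is nonincreasing, and by Theorem \ref{thm.formula},
\[
\sum_k|\lambda_k(\bnu)-m|=\sum_k|\lambda_k(T)-m|\qquad\text{for all }m\in[0,1].
\]
The spectrum of laws on $[0,1]$ lies in $[0,1]$, since $S_1\le1$ and $S_{d-1}\le S_d$. Differentiating in $m$ now shows that $\lambda(\bnu)=\lambda(T)$.

(ii) Let $\bet$ be a peacock on $[0,1]$ that attains $R_{\bnu}(m)$. For admissible $\bbeta$,
\[
\sum_k\int\beta_k\,d\eta_k=\phi_d(m)+\sum_{k<d}\int\phi_k\,d(\eta_k-\eta_{k+1})\le\phi_d(m).
\]
Therefore $P(\bbeta)\le\sum_k\int\beta_k\,d(\nu_k-\eta_k)\le R_{\bnu}(m)$. For $a\in\calA_j$, integration by parts gives
\[
P(\bbeta^a)=2T[a]-S_d(T)-(2j-d)m.
\]
For the stated $j$ and $a$, this equals $\sum_k|\lambda_k(\bnu)-m|$ by (i).

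(iii) Let $\psi(x)$ be half the distance from $x$ to the set consisting of $0$, $1$ and the switching points of $a$. Each function $(2a_k-1)\psi$ is $\frac12$-Lipschitz, so $F_{\nu_k}(x)=x-(2a_k(x)-1)\psi(x)$ defines a law on $[0,1]$. For admissible $\bbeta$ we have $\phi_d(1/2)=\sum_k\int_0^1\beta_k$, and hence
\[
P(\bbeta)=\sum_k\int_0^1\beta_k'\,(2a_k-1)\,\psi.
\]
Since $\psi>0$ almost everywhere, the only maximizer has $\beta_k'=2a_k-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.stopping}]
\emph{Upper bound.} Put $m=\lambda_j$, and let $X'$ be a martingale whose marginals attain $R_{\bnu}(m)$. Realize the optimal couplings as $X_k=g_k(X'_k,U_k)$, where the $U_k$ are uniform and independent of each other and of $X'$. Let $\pi^*$ be the law of $X$.

The process $X'$ is still a martingale in the filtration generated by the pairs $(X'_k,U_k)$ and the seed, and every rule is adapted to this filtration. Thus $\EE\sum_ke_kX'_k=\EE\sum_ke_kX'_d=jm$. Since $\sum_k\EE X_k=\sum_k\lambda_k$, Theorem \ref{thm.formula} gives
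\[
J(e,\pi^*)\le jm+\sum_k\EE(X_k-X_k')^+=jm+\frac12\sum_k\big(|\lambda_k-m|+\lambda_k-m\big)=\sum_{k\le j}\lambda_k.
\]

\emph{Lower bound.} Fix a path $x\in[0,1]^d$. Write $e=e^*$ and $E_k=e_1+\dots+e_k$. Since $N_k\ge j-d+k$, we have $u_{k,i}=0$ for $i\le j-d+k$. By induction $E_k\ge j-d+k$, so the rule uses all $j$ rights.

Fix a level $y\in[0,1)$. Put $c_k=N_k(y)-E_k$ and $D_k=\min(c_k,0)$. Then $D_0=D_d=0$ and $c_{k-1}=c_k+e_k-a_k(y)$. We claim that
\begin{equation}\label{eq.level}
\big(e_k-a_k(y)\big)\1\{x_k>y\}\ge D_{k-1}-D_k.
\end{equation}
The right side lies between $0$ and $e_k-a_k(y)$, so only two cases need an argument.
\begin{itemize}
\item Suppose that $e_k=1$, $a_k(y)=0$ and $x_k\le y$. Then $y\ge u_{k,E_k}$, so $c_k\ge0$. Both sides of \eqref{eq.level} are $0$.
\item Suppose that $e_k=0$, $a_k(y)=1$ and $x_k>y$. Then either $E_k=j$ or $y<u_{k,E_k+1}$, so $c_k\le0$. Both sides of \eqref{eq.level} are $-1$.
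\end{itemize}
Summing \eqref{eq.level} over $k$ and integrating over $y$ gives the pathwise inequality
\[
\sum_ke_kx_k\ge\sum_k\int_0^{x_k}a_k(y)\,dy.
\]
Under any $\pi\in\Pi(\bnu)$, the right side has expectation $T[a]=S_j(T)$. By Theorem \ref{thm.arbitrage}(i), this is $\lambda_1+\dots+\lambda_j$.
\end{proof}

\section{Proof of Theorem \ref{thm.iid}}\label{sec.proof4}

\begin{proof}[Proof of Theorem \ref{thm.iid}]
(i) Let $\widehat T$ be the strike path of $\widehat\bmu$. By Donsker's theorem and the symmetry of the bridges, $Y^n=\sqrt n(\widehat T-T)$ converges in law to $Y$ in the uniform norm. By Skorokhod's representation we may assume almost sure convergence. Then $Y^n[a]\to Y[a]$ uniformly on $\calA_j$, by \eqref{eq.abel}. The same formula gives
\[
\sqrt n\big(S_j(\widehat T)-jm\big)=\max_{a\in\calA_j}\big\{Y^n[a]-\sqrt n\,h(a)\big\},\qquad
h(a)=\sum_{k<d}\sum_{i\le j}(T_k-T_{k+1})(u_{k,i}).
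\]
Since $\bmu$ is a peacock, $T_k\ge T_{k+1}$. So $h$ is continuous and nonnegative. It vanishes exactly on $\calA_j(\bmu)$, which contains the constant patterns.

Restricting the maximum to $\calA_j(\bmu)$ bounds its limit inferior from below by $\max_{\calA_j(\bmu)}Y[a]$. Every cluster point of maximizers lies in $\calA_j(\bmu)$, which gives the matching upper bound. This holds for all $j$ at once. Theorems \ref{thm.arbitrage}(i) and \ref{thm.formula} now give both limits.

(ii) Let $\mu$ be the common marginal. We have $R_{\widehat\bmu}\le\sum_k\calW(\widehat\mu_k,\mu)$. The variables $\sqrt n\,\|F_{\widehat\mu_k}-F\|_1$ are independent and have second moments at most $1/4$. Their common mean tends to $\kappa$, by the central limit theorem and dominated convergence. Chebyshev's inequality gives the upper bound.

For the lower bound we construct an arbitrage. Split $[0,1]$ into $M$ equal cells $I_1,\dots,I_M$, with $M$ fixed, and put
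\[
\xi_{k,i}=\sqrt n\int_{I_i}(F-F_{\widehat\mu_k}),\qquad
y_{k,i}=\frac{\sgn\xi_{k,i}-\EE\sgn\xi_{k,i}}{1+|\EE\sgn\xi_{k,i}|}\in[-1,1].
\]
Each $\xi_{k,i}$ is centered with variance at most $1/4$. It is either identically zero or asymptotically a nondegenerate normal variable. Hence $\EE\sgn\xi_{k,i}\to0$ and
\[
\EE\,y_{k,i}\xi_{k,i}\to\EE\Big|\int_{I_i}B_1^\circ\circ F\Big|.
\]

Let $p=\lceil d^{2/3}\rceil$. On $I_i$, give $\beta_k$ the slope $i/(2M)$ if $k\le p$, and the slope $y_{k,i}$ if $p<k\le d-p$. For $k>d-p$, put $\beta_k=-\phi_{d-p}/p$, so that $\phi_d=0$. By Kolmogorov's inequality, with probability tending to one,
\[
\Big|\sum_{p<l\le k}y_{l,i}\Big|\le\frac p{4M}\qquad\text{for all }k\le d-p\text{ and }i\le M.
\]
On this event the slopes of each $\phi_k$ are nondecreasing in $i$, and each $\beta_k$ is $1$-Lipschitz. So $\bbeta$ is admissible. Since $\phi_d=0$, Theorem \ref{thm.arbitrage}(ii), applied at a median of $\lambda(\widehat\bmu)$, gives
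\[
\sqrt n\,R_{\widehat\bmu}\ge\sqrt n\sum_k\int\beta_k\,d(\widehat\mu_k-\mu)=\sum_{p<k\le d-p}\sum_{i\le M}y_{k,i}\xi_{k,i}+O_P(p).
\]
After division by $d$, the right side converges in probability to $\sum_i\EE|\int_{I_i}B_1^\circ\circ F|$. As $M\to\infty$, this tends to $\EE\|B_1^\circ\circ F\|_1=\kappa$.
\end{proof}

\section{Proof of Theorem \ref{thm.gue}}\label{sec.proof5}

We use two known results.

\begin{lemma}[{\cite[Theorem 1]{BH}}]\label{lem.BH}
If $B$ is a standard Brownian motion in $\RR^d$ on $[0,1]$, then $(S_j(B))_{j\le d}$ has the same law as $(\zeta_1+\dots+\zeta_j)_{j\le d}$.
\end{lemma}

In \cite{BH} the particles move to larger indices. Reversing the order of the coordinates of $B$ gives the form above.

\begin{lemma}[Mean central limit theorem, \cite{Goldstein}]\label{lem.CLT}
Let $\xi_1,\dots,\xi_r$ be independent and centered, with finite third moments and total variance $v>0$. The $\calW$ distance between the law of $\sum_i\xi_i$ and $N(0,v)$ is at most $v^{-1}\sum_i\EE|\xi_i|^3$.
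\end{lemma}

We also need a chaining estimate. It shows that switching points can be restricted to a grid whose size is a large multiple of $d$. For $a\in\calA_j$, define the rounded pattern $a^M\in\calA_j$ by $a^M(u)=a(\lfloor Mu\rfloor/M)$.

\begin{lemma}\label{lem.chain}
Let $Z$ be a random continuous path and let $s>0$. Suppose that, for all $\theta\in\RR$ and all step functions $c_k$ with values in $\{-1,0,1\}$,
\begin{equation}\label{eq.subg}
\EE\exp\Big(\theta\sum_k\int c_k\,dZ_k\Big)\le\exp\Big(\frac{\theta^2s^2}2\sum_k\|c_k\|_1\Big).
\end{equation}
Then, for every integer $M\ge d$,
\[
\EE\sup_{a\in\calA}\big|Z[a]-Z[a^M]\big|\le Cs\,d^{3/2}(d/M)^{1/3},\qquad
\EE\sup_{a\in\calA}|Z[a]|\le Cs\,d^{3/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm.gue}]
The points $X_k^{(t)}$ are nondecreasing in $t$. So the integrated quantile path $\widetilde L$ of $\widetilde\bmu$ is linear on cells of length $1/n$, with increments $X_k^{(t)}/n$. Write $\widetilde L=\bar L+Z$, where $\bar L=\EE\widetilde L$. The path $\bar L$ interpolates $(L_{\mu_k})_k$ linearly on the grid, so it is the integrated quantile path of a peacock with mean $m$.

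The increments $\xi_{k,t}$ of $Z$ are independent and centered, and each ranges over an interval of length at most $b=\ell/n^2$. Put $s=b\sqrt n=\ell n^{-3/2}$. If $\gamma_{k,t}$ is the average of $c_k$ over cell $t$, then
\[
\sum_k\int c_k\,dZ_k=\sum_{k,t}\gamma_{k,t}\xi_{k,t},\qquad \sum_{k,t}\gamma_{k,t}^2\le n\sum_k\|c_k\|_1.
\]
Hoeffding's lemma therefore gives \eqref{eq.subg}.

(i) By Theorem \ref{thm.formula}, $\Phi(\bar L,m)=0$. Subadditivity gives
\begin{equation}\label{eq.sub}
R_{\widetilde\bmu}(m)=\Phi(\bar L+Z,m)\le\Phi(Z,0)\le3\sup_{a\in\calA}|Z[a]|,
\end{equation}
and Lemma \ref{lem.chain} bounds the expectation by $C\ell(d/n)^{3/2}$. Changing one $U_{k,t}$ changes $R_{\widetilde\bmu}(m)$ by at most $b$. By McDiarmid's inequality, $R_{\widetilde\bmu}(m)$ exceeds its mean by more than $b\sqrt{nd\log(1/\delta)/2}$ with probability at most $\delta$.

If all marginals are equal, then $\bar L[a]=jm$ for every $a\in\calA_j$. In that case
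\begin{equation}\label{eq.equal}
S_j(\widetilde L)=jm+S_j(Z),
\end{equation}
and the first inequality in \eqref{eq.sub} is an equality.

In general, the quantile function $g$ of $\xi_{k,t}$ is $b$-Lipschitz. So $b(u-\frac12)-g(u)$ is nondecreasing with integral zero, and its primitive is nonpositive. By \eqref{eq.classical}, $\xi_{k,t}$ is dominated in convex order by the uniform law on $[-b/2,b/2]$. This is the law of the increments when the marginals are uniform. Since $\Phi(Z,0)$ is convex in the independent increments, replacing them one at a time by uniform ones can only increase $\EE\Phi(Z,0)$. Hence uniform marginals are the worst case.

(ii) If $v_n=0$, then $Z=0$ and \eqref{eq.coupling} is trivial. Otherwise let $V$ be linear on cells, with $V(t/n)=\sum_{r\le t}\Var\xi_{1,r}$, so that $V(1)=v_n$. Put $Z'=\sqrt{v_n}\,B(V/v_n)$, with $B$ as in Lemma \ref{lem.BH}. Since $V'\le nb^2=s^2$, the path $Z'$ also satisfies \eqref{eq.subg}. The map $V/v_n$ is a nondecreasing surjection of $[0,1]$, so it sends the set of interlacing arrays onto itself. By \eqref{eq.abel},
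\begin{equation}\label{eq.Zprime}
S_j(Z')=\sqrt{v_n}\,S_j(B)=\sqrt{v_n}\,(\zeta_1+\dots+\zeta_j),
\end{equation}
where $\zeta:=\lambda(B)$ has the law of the GUE spectrum.

Let $M=\lceil d(n/d)^{3/8}\rceil$, so that $d\le M\le n$, and put $t_i=\lfloor ni/M\rfloor$. The $dM$ block increments $Z_k(t_i/n)-Z_k(t_{i-1}/n)$ are independent. The corresponding increments of $Z'$ are independent normal variables with the same variances. Since $|\xi_{k,t}|\le b$, Lemma \ref{lem.CLT} couples each pair with expected absolute difference at most $b$. Use these couplings independently, and then draw the sample and $B$ from their conditional laws given the block increments.

For either path, moving the argument of one coordinate from $t_i/n$ to $i/M$ changes it by at most $b$ in $L^1$. Also, $Z[a^M]$ is a sum of some of the increments $Z_k(i/M)-Z_k((i-1)/M)$. Therefore
\[
\EE\sup_{a\in\calA}\big|Z[a^M]-Z'[a^M]\big|\le5b\,dM=5s\,d^{3/2}\,\frac Md\Big(\frac dn\Big)^{1/2}.
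\]
Applying Lemma \ref{lem.chain} to both paths gives
\[
\EE\sup_{a\in\calA}\big|Z[a]-Z'[a]\big|\le Cs\,d^{3/2}\Big[\Big(\frac dM\Big)^{1/3}+\frac Md\Big(\frac dn\Big)^{1/2}\Big]\le C\ell\Big(\frac dn\Big)^{3/2+1/8}.
\]
Together with \eqref{eq.equal} and \eqref{eq.Zprime}, this proves \eqref{eq.coupling}.

Finally, $n^3v_n=n\sum_t\Var X_1^{(t)}$. Its square root is a seminorm in $q$, bounded by $\|q'\|_2$ by the Poincar\'e inequality on each cell. For $q\in C^1[0,1]$, a Taylor expansion gives $n^3v_n\to\frac1{12}\|q'\|_2^2$. The general case follows by approximating $q'$ in $L^2$ by continuous functions.
\end{proof}

\subsection{Technical Result Used for Theorem \ref{thm.gue}}

\begin{proof}[Proof of Lemma \ref{lem.chain}]
The particles of a pattern make at most $d^2/4$ moves, and each move changes two coordinates. Hence $\sum_k\|a_k-a_k^M\|_1\le d^2/M$.

A rounded pattern $a^M$ is determined by $d$ nondecreasing sequences of length $M$ in $\{0,\dots,d\}$. For $M\ge d$, the number of rounded patterns is therefore at most
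\[
\binom{M+d}{d}^d\le(2eM/d)^{d^2}.
\]
The expected maximum absolute value of $K$ sub-Gaussian variables with variance proxy $v$ is at most $\sqrt{2v\log(2K)}$. Since $(a^{2M})^M=a^M$,
\[
\EE\sup_{a\in\calA}\big|Z[a^{2M}]-Z[a^M]\big|\le\Big(2s^2\,\frac{d^2}M\,d^2\log\frac{8eM}d\Big)^{1/2}\le Cs\,d^{3/2}\Big(\frac dM\Big)^{1/3}.
\]
By \eqref{eq.abel}, $Z[a^{2^rM}]\to Z[a]$ as $r\to\infty$. Summing the last bound over $M,2M,4M,\dots$ proves the first claim.

Each $Z[a^d]$ has variance proxy at most $s^2d$, and there are at most $(2e)^{d^2}$ of them. So $\EE\sup_a|Z[a^d]|\le Cs\,d^{3/2}$. Combining this with the first claim at $M=d$ proves the second.
\end{proof}

\end{document}
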